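# STOCHASTIC APPROXIMATIONS WITH INTEGER-VALUED CONTROLS: AN ODE METHOD FOR NONEXPANSIVE SYSTEMS, WITH APPLICATION TO FLOW CONTROL IN NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector of integer-valued controls is tuned on-line by taking the integer part of a Stochastic Approximation. The controlled system then depends discontinuously on the iterate, and its averages under frozen controls do not determine the motion. An ODE method is established for such algorithms, with an arbitrary stationary ergodic input. It requires a nonexpansive closed loop, finitely many accessible states under bounded controls, bounded integer increments, and gains of order $1/n$ that change rarely. The mean field is single-valued even on the discontinuities, and bounded iterates approach its zeros almost surely. The main tool is a strong law for piecewise homogeneous walks that are Lipschitz in their initial condition.

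In a single-destination network with backpressure forwarding, the resulting threshold algorithm meets exactly any throughput targets that satisfy the strict cut conditions. For almost all such targets it converges, with an error of order $1/n$ in probability. For a multiclass $M|M|1$ queue it minimizes every nondecreasing holding cost subject to the targets, without knowledge of any threshold, bias or rate.

## 1. Introduction

Several streams of customers share a network of queues, and each stream has been promised a certain throughput. Its controller admits an arriving customer only if the queue to be joined is shorter than an integer threshold. Raising a threshold helps one stream at the expense of the others, and the statistics of the traffic are unknown. Can the controllers find the right thresholds on-line, each from its own observations?

Ma and Makowski [17] studied a single queue with a known threshold, and tuned a randomization bias by Stochastic Approximation. In their last section they proposed to learn the threshold itself as the integer part of a real-valued iterate. In vector form, such a scheme reads

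$$\Lambda(n+1)=\Lambda(n)+a_nH(n),\qquad L(n)=\lfloor\Lambda(n)\rfloor, \tag{1.1}$$

where $H(n)$ is an error observed while the system runs under the control $L(n)$. They noted that the ODE method, in the form given in [18], fails because the dynamics jump. They called for new techniques to handle the integer-valued controls that arise in queues.

The difficulty is greatest when there are several controls. A component of $\Lambda(n)$ typically becomes trapped near an integer, and the corresponding control then switches as fast as the queues move. The drift of the other components depends on how these switches are correlated with the traffic. It need not be a convex combination of the drifts under frozen controls, and it need not even exist (Section 9).

This paper shows that the difficulty disappears when the closed loop is *nonexpansive*, that is, when two copies fed by the same input never move apart. We take $H(n)$ bounded and integer-valued, and gains of order $1/n$ that are constant over longer and longer intervals. Bounded controls must keep the state in a finite set. The input is only assumed stationary and ergodic. The results are as follows.

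- There is a single-valued mean field, and its ODE is well posed (Theorem 3.1).
- Bounded iterates track the ODE and approach its equilibria. For almost every vector of randomized targets there is at most one equilibrium. Almost surely bounded iterates then have an error of order $1/n$ in probability (Theorems 3.2 and 3.3), although no rate is available in the ergodic theorem itself.
- In single-destination backpressure networks, the strict cut conditions imply boundedness, and all throughput targets are met (Theorem 4.1). For one queue with i.i.d. events, the algorithm is exactly optimal under any number of such constraints (Theorem 4.2).

The constraints treated here are on throughputs. The particular recursion of [17], which is driven by the queue size, is not nonexpansive and is not covered.

Earlier work on discontinuous Stochastic Approximations [4,9,21,24] mainly concerns jumps in the update function, often through differential inclusions. Here the jump is in the dynamics that generate the noise. The survey [5] lists that situation as an open direction for the finite-time theory, even with Markov noise. In queueing theory, the drift along a discontinuity is usually computed from the stationary law of a fast Markov chain [8,13,19]. We borrow the localization at faces from that literature, but use no stationary law. Laws of large numbers with ergodic input are known for monotone-separable and Jackson-type networks [1,16].

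Our main tool, Theorem 5.1, is a random counterpart, for maps with bounded increments, of Kohlberg's theorem on piecewise linear nonexpansive maps [14]. The general theorems on nonexpansive iterations [12,15] give convergence of the velocity vector for strictly convex norms. This excludes the $\ell^1$ norm needed for queues. Deterministic piecewise constant systems that are nonexpansive in the Euclidean norm are described in [22].

The network algorithm combines backpressure [23] with virtual queues [20], here given a vanishing weight. Its stability proof adapts the usual drift argument; the new points are the convergence of the thresholds and the exact optimality. The optimality of randomized thresholds under several constraints, with known parameters, is studied in [7]. Other adaptive threshold schemes appear in [10,11].

Section 2 describes the model, Section 3 states the general results, and Section 4 applies them to flow control. The mean field is constructed in Section 5 and the estimates are studied in Section 6. Section 7 treats the network, Section 8 proves the strong law, and Section 9 contains some remarks.

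Integer parts and inequalities between vectors are taken componentwise. We write $s^+=\max(s,0)$, and $1[\,\cdot\,]$ denotes an indicator. A *semiflow* is a family of maps $\{\Psi_t,\ t\ge0\}$ with $\Psi_0$ the identity and $\Psi_{s+t}=\Psi_s\Psi_t$.

## 2. Model

The input $\{\xi(n)\}$ is a stationary ergodic sequence in a measurable space $\Xi$. Without loss of generality, $\xi(n)=\xi(0)\circ\theta^n$ for an invertible ergodic measure-preserving map $\theta$. The state $X(n)$ lies in a countable set $S$ and the control $L(n)$ lies in $\mathbb Z^d$. The system evolves by

$$X(n+1)=F(X(n),L(n),\xi(n)),\qquad H(n)=H(X(n),L(n),\xi(n)), \tag{2.1}$$

where $F$ and $H$ are measurable, and $H$ is bounded with values in $\mathbb Z^d$.

To describe (1.1) very close to a point $y\in\mathbb R^d$, put $u^y(z):=\lim_{\varepsilon\downarrow0}\lfloor y+\varepsilon z\rfloor$. Thus $u^y_k(z)=\lfloor y_k\rfloor$ if $y_k\notin\mathbb Z$, and $u^y_k(z)=y_k-1[z_k<0]$ if $y_k\in\mathbb Z$. The *tangent walk at $y$* is the process $(X(n),Z(n))$ on $S\times\mathbb Z^d$ generated by the maps

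$$(x,z)\longmapsto\big(F(x,u^y(z),\xi),\ z+H(x,u^y(z),\xi)\big) \tag{2.2}$$

with $\xi=\xi(n)$. Only finitely many tangent walks arise as $y$ ranges over a bounded set.

Two assumptions are in force throughout.

**(A1):** *For every finite $U\subset\mathbb Z^d$, each finite subset of $S$ is contained in a finite set $S'$ with $F(S'\times U\times\Xi)\subset S'$.*

**(A2):** *There are a metric $\rho$ on $S$ and a norm $|\cdot|$ on $\mathbb R^d$ such that, for all $y$ and $\xi$, the map (2.2) is nonexpansive for the distance $\rho(x,x')+|z-z'|$.*

Neither assumption involves the law of the input. We rescale the distance so that $|z|\ge\max_k|z_k|$, and we fix $h\ge1$ with $|H|\le h$.

## 3. Problem statement and main results

Consider the recursion (1.1), (2.1), started from any point of $S\times\mathbb R^d$. The gains satisfy the following condition.

**(A3):** *The sequence $\{a_n\}$ is nonincreasing, $c_1\le(n+1)a_n\le c_2$ for positive constants $c_1,c_2$, and the lengths of the successive intervals on which it is constant tend to infinity.*

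An example is $a_n=2^{-j}$ for $2^j\le n+1<2^{j+1}$. Put $t_n:=\sum_{i<n}a_i$. The first result identifies the ODE.

**Theorem 3.1** *Assume (A1)–(A2). For every $y\in\mathbb R^d$ there is a deterministic vector $v(y)$ such that the tangent walk at $y$ satisfies $Z(n)/n\to v(y)$ a.s., from every initial condition. The equation*

$$\frac{d^+}{dt}\,y(t)=v(y(t))\quad\text{for all }t\ge0,\qquad y(0)=y, \tag{3.1}$$

*has a unique continuous solution $\Phi_ty$, and $|\Phi_ty-\Phi_ty'|\le|y-y'|$.*

Let $\mathcal E:=\{y:v(y)=0\}$, and let $\mathcal B$ be the event $\{\sup_n|\Lambda(n)|<\infty\}$.

**Theorem 3.2** *Assume (A1)–(A3).*

*(i) Almost surely on $\mathcal B$, for every $T>0$,*

$$\lim_{m\to\infty}\ \max_{n\ge m,\ t_n-t_m\le T}\big|\Lambda(n)-\Phi_{t_n-t_m}\Lambda(m)\big|=0 .$$

*(ii) If $P[\mathcal B]>0$, then $\mathcal E$ is nonempty. Almost surely on $\mathcal B$, for every $\varepsilon\in(0,1)$,*

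$$\operatorname{dist}(\Lambda(n),\mathcal E)\to0,\qquad \max_{\varepsilon n\le m\le n}|\Lambda(n)-\Lambda(m)|\to0,\qquad \frac1n\sum_{i<n}H(i)\to0 .$$

*(iii) If $P[\mathcal B]=1$ and $\mathcal E=\{y^*\}$, then the sequence $\{n(\Lambda(n)-y^*)\}$ is tight.*

Usually one wants an output $Y$ to have a prescribed average $\gamma\in[0,1]^d$. The increments are kept integer-valued by randomizing the target. Say that the system is in *target form* if $\xi(n)=(\zeta(n),V(n))$, the map $F$ does not depend on $V$, and

$$H(n)=V(n)-Y(X(n),L(n),\zeta(n)). \tag{3.2}$$

Here $\{\zeta(n)\}$ is stationary and ergodic. The $V_k(n)$ are independent Bernoulli variables with means $\gamma_k$, independent of $\{\zeta(n)\}$. The joint input is then ergodic.

**Theorem 3.3** *Assume (A1)–(A2) for a system in target form, and fix the law of $\{\zeta(n)\}$. For Lebesgue-almost every $\gamma$, the set $\mathcal E$ is empty or consists of a single point of $\mathbb Z^d$.*

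## 4. Application to flow control in networks

A network has $d$ sources, finitely many stations with infinite buffers, and one sink. Each node has a *level*. The level of source $k$ is its threshold $L_k(n)$, the level of station $j$ is its queue size $X_j(n)$, and the level of the sink is $0$.

A *link* is a pair $(i,A)$, where $i$ is a source or a station and $A$ is a nonempty ordered set of other nodes, none of them a source. In slot $n$ at most one link, $\zeta(n)$, is activated. Let $j$ be the first node of lowest level in $A$. One customer moves from $i$ to $j$ if the level of $j$ is strictly below that of $i$; otherwise nothing moves.

When $i$ is source $k$, the activation is an arrival of class $k$. We put $Y_k(n)=1$ if a customer of class $k$ is admitted in slot $n$, and $Y_k(n)=0$ otherwise. The sequence $\{\zeta(n)\}$ is stationary and ergodic, with unknown rates $\mu(i,A):=P[\zeta(0)=(i,A)]$.

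Given a throughput target $\gamma_k$, source $k$ runs

$$\Lambda_k(n+1)=\Lambda_k(n)+a_n\big(V_k(n)-Y_k(n)\big),\qquad L_k(n)=\lfloor\Lambda_k(n)\rfloor . \tag{4.1}$$

The *strict cut conditions* require that, for every nonempty set $I$ of sources and stations,

$$\sum_{\text{sources }k\in I}\gamma_k<\sum_{(i,A):\ i\in I,\ A\not\subset I}\mu(i,A). \tag{4.2}$$

By conservation of flow, the weak form of (4.2) is necessary for any admission and routing rule to achieve the throughputs $\gamma$ with queues of size $o(n)$.

**Theorem 4.1** *Assume (A3) and (4.2). Under (4.1), almost surely the thresholds and the queue sizes are bounded, and $n^{-1}\sum_{l<n}Y_k(l)\to\gamma_k$ for every $k$.*

*For Lebesgue-almost every $\gamma$ satisfying (4.2), there is moreover a deterministic $L^*\in\mathbb Z^d$ such that $\Lambda(n)\to L^*$ a.s. and $\{n(\Lambda(n)-L^*)\}$ is tight. In that case $L^*\le u$ for every fixed threshold vector $u$ that gives each class $k$ a throughput of at least $\gamma_k$.*

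For such $\gamma$, source $k$ eventually uses only the thresholds $L_k^*-1$ and $L^*_k$. The switching between them takes the place of the bias that is estimated in [17].

Now take a single station and i.i.d. events. Each slot brings an arrival of class $k$ to the station with probability $\lambda_k$, or a potential service with probability $\mu$. This is the uniformized multiclass $M|M|1$ queue. Conditions (4.2) reduce to

$$\gamma_k<\lambda_k\quad(1\le k\le d),\qquad \sum_k\gamma_k<\mu. \tag{4.3}$$

Call an admission policy *feasible* if it does not anticipate future events and satisfies $\liminf_n n^{-1}\sum_{l<n}Y_k(l)\ge\gamma_k$ a.s. for every $k$. Such a policy may use the values of all the parameters. Define

$$\nu_0:=1,\qquad \nu_{x+1}:=\frac1\mu\sum_k(\gamma_k-\lambda_k+\lambda_k\nu_x)^+ . \tag{4.4}$$

**Theorem 4.2** *For this queue, assume (A3) and (4.3). Every feasible policy satisfies*

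$$\liminf_{n\to\infty}\frac1n\sum_{l<n}1[X(l)\ge x]\ge\nu_x\qquad\text{a.s.},\quad x=0,1,\dots$$

*The policy (4.1) is feasible, and under it these averages converge a.s. to $\nu_x$. It therefore minimizes the almost sure long-run average of $c(X(l))$ over feasible policies, simultaneously for all nondecreasing $c$.*

## 5. Properties of the mean field

The construction rests on a strong law, which we state in more generality than is needed here.

Let $\ell_1,\dots,\ell_p$ be linear forms on $\mathbb R^d$ with rational coefficients, and let $\sigma(z)\in\{-,0,+\}^p$ be the vector of their signs at $z$. A *piecewise homogeneous walk* is a process on $S'\times\mathbb Z^d$, with $S'$ finite, generated by measurable maps

$$(x,z)\longmapsto\big(f(x,\sigma(z),\xi(n)),\ z+g(x,\sigma(z),\xi(n))\big),\qquad |g|\le h .$$

Write $Z_n(x,z)$ for its second component at time $n$ when it starts from $(x,z)$.

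**Theorem 5.1** *Let a piecewise homogeneous walk have stationary ergodic input. Suppose there are constants $\kappa\ge1$ and $C$ such that, for every input sequence, all initial conditions and all $n$,*

$$|Z_n(x,z)-Z_n(x',z')|\le\kappa|z-z'|+C. \tag{5.1}$$

*Then there is a deterministic semiflow $\Psi$ on $\mathbb R^d$ such that*

$$|\Psi_tz-\Psi_tz'|\le\kappa|z-z'|,\qquad|\Psi_tz-z|\le ht, \tag{5.2}$$

*and $\Psi_{ct}(cz)=c\Psi_tz$ for $c>0$. Moreover, the variables*

$$D_N:=\sup_{x,z}\ \max_{n\le N}|Z_n(x,z)-\Psi_nz|$$

*satisfy $D_N/N\to0$ a.s. and in $L^1$.*

The proof is postponed to Section 8.

**A proof of Theorem 3.1**

By (A1), the tangent walk at $y$ can be restricted to a finite set $S'$ containing any given initial states. By (A2), it satisfies (5.1) with $\kappa=1$ and $C=\operatorname{diam}S'$. Let $\Psi^y$ and $D^y_N$ be given by Theorem 5.1. The semiflow does not depend on $S'$, since any two such sets lie in a third. Put $v(y):=\Psi^y_10$. Homogeneity gives $\Psi_t^y0=tv(y)$, and so $Z(n)/n\to v(y)$.

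Let $Q_y$ be the open box whose $k$-th side is $(y_k-1,y_k+1)$ if $y_k\in\mathbb Z$, and $(\lfloor y_k\rfloor,\lfloor y_k\rfloor+1)$ otherwise. On this box, $\lfloor y'\rfloor=u^y(y'-y)$. Now $H$ is integer-valued, and $\lfloor s\rfloor<0$ exactly when $s<0$. Hence, while the gain has a constant value $a$ and $\Lambda(n)\in Q_y$, the pair

$$\big(X(n),\ \lfloor(\Lambda(n)-y)/a\rfloor\big)$$

moves exactly as the tangent walk at $y$.

Suppose the gain equals $a$ in slots $i,\dots,i+b-1$, that $X(i)\in S'$, and that the closed ball $B(\Lambda(i),hab)$ lies in $Q_y$. With $c_0:=\max_{z\in[0,1]^d}|z|$, homogeneity and (5.2) then give

$$\big|\Lambda(i+b)-y-\Psi^y_{ab}(\Lambda(i)-y)\big|\le a\,(D^y_b\circ\theta^i+2c_0). \tag{5.3}$$

Take $i=0$, $\Lambda(0)=y'$ and $a=t/b$, and let $b\to\infty$. It follows that the right side of

$$\Phi_ty':=y+\Psi^y_t(y'-y),\qquad B(y',ht)\subset Q_y, \tag{5.4}$$

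is the limit of a recursion that does not involve $y$. The definition (5.4) is therefore consistent.

For $t\le1/(4h)$, any lattice point $y$ with $\max_k|y_k-y'_k|<3/4$ may be used. Thus $\Phi_t$ is defined everywhere and is locally nonexpansive. Subdividing segments shows that it is nonexpansive. Also $\Phi_{s+t}=\Phi_s\Phi_t$ for $s+t\le1/(4h)$. Hence $\Phi$ extends to a semiflow that satisfies (5.4), and (5.2) with $\kappa=1$.

Taking $y'=y$ in (5.4) gives $\Phi_ty=y+tv(y)$ for small $t$, so the orbits solve (3.1). If $y(\cdot)$ is any continuous solution, then $y(t+s)=\Phi_sy(t)+o(s)$ as $s\downarrow0$. The continuous function $|y(t)-\Phi_ty(0)|$ therefore has nonpositive upper right derivative everywhere, and so it vanishes. □

By uniqueness, $\mathcal E$ is the set of common fixed points of the maps $\Phi_t$, and it is closed. A general nonexpansive semiflow may rotate forever, but this one cannot.

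**Lemma 5.2** *If $\Phi$ has a bounded orbit, then $\mathcal E$ is nonempty and connected, every orbit reaches $\mathcal E$ in finite time, and $\operatorname{dist}(\Phi_ty,\mathcal E)\to0$ uniformly on compact sets. Each $y^*\in\mathcal E$ has a neighborhood and a constant $\tau>0$ such that, for $y$ in that neighborhood,*

$$\Phi_ty\in\mathcal E\qquad\text{whenever }t\ge\tau|y-y^*|. \tag{5.5}$$

**Proof:** Let the orbit of $y_0$ be bounded. The function $y\mapsto\limsup_t|y-\Phi_ty_0|$ is continuous, convex and coercive, and it does not increase along orbits. A nonempty sublevel set is thus compact, convex and invariant. By Brouwer's theorem it contains a fixed point $y_j$ of $\Phi_{1/j}$. Since $|\Phi_ty_j-y_j|\le h/j$ for all $t$, every limit point of $\{y_j\}$ lies in $\mathcal E$.

Fix $y^*\in\mathcal E$ and put $\Psi=\Psi^{y^*}$. Small balls about $y^*$ are invariant. Repeated use of (5.4) therefore gives $\Phi_t(y^*+z)=y^*+\Psi_tz$ for small $z$ and all $t$. We now use the scaling argument of Bénilan and Crandall [3]. For $c>1$, since $\Psi_t0=0$,

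$$|\Psi_{ct}z-\Psi_tz|=|c\Psi_t(z/c)-\Psi_tz|\le(c-1)|z/c|+|z/c-z|\le2(c-1)|z| .$$

Divide by $(c-1)t$ and let $c\downarrow1$, to obtain $|v(\Phi_t(y^*+z))|\le2|z|/t$. Since $v$ takes only finitely many values near $y^*$, this proves (5.5).

By (5.5), the set of points whose orbits reach $\mathcal E$ is open. It is also closed. Indeed, let $y_j\to y$, and let the orbit of $y_j$ end at $y_j^*$. By nonexpansiveness, the $y_j^*$ converge to some $y^*\in\mathcal E$ and $\Phi_ty\to y^*$, so (5.5) applies. This set is therefore all of $\mathbb R^d$.

Finally, the nonexpansive maps $\Phi_t$ converge pointwise, hence uniformly on compact sets, to a continuous map of $\mathbb R^d$ onto $\mathcal E$. In particular $\mathcal E$ is connected. □

**A proof of Theorem 3.3**

Let $y_k\notin\mathbb Z$. In the tangent walk at $y$, the control does not depend on $z_k$, so the law of the outputs $Y$ does not depend on $\gamma_k$. Thus $v_k(y)$ equals $\gamma_k$ minus a function of the other targets. This function is Borel, being a limit of expectations. By Fubini's theorem, $v_k(y)=0$ only for a null set of $\gamma$.

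There are countably many tangent walks, so $\mathcal E\subset\mathbb Z^d$ for almost every $\gamma$. If $\mathcal E$ is nonempty, it is connected by Lemma 5.2, and is then a single point. □

## 6. Convergence of the estimates

Two deterministic lemmas take the place of the Poisson equation.

**Lemma 6.1** *Let a semiflow $\Psi$ satisfy (5.2). Let $s_m<\dots<s_n$ have steps at most $a$, and let $|y_{i+1}-y_i|\le h(s_{i+1}-s_i)$. For every integer $b\ge1$,*

$$|y_n-\Psi_{s_n-s_m}y_m|\le\kappa\Big(4hba+\frac1b\sum_{i=m}^{n-b}|y_{i+b}-\Psi_{s_{i+b}-s_i}y_i|\Big).$$

**Proof:** Cut $[m,n]$ at the integers in one residue class modulo $b$, and insert the points $\Psi_{s_n-s_i}y_i$ at the cuts. The left side is at most $\kappa$ times the sum of $|y_j-\Psi_{s_j-s_i}y_i|$ over the resulting blocks $[i,j]$. At most two blocks are shorter than $b$, and each contributes at most $2hba$ to this sum. Average over the $b$ residue classes. □

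**Lemma 6.2** *Assume (A3), and let a real sequence satisfy $n^{-1}\sum_{i<n}\eta(i)\to0$. There are numbers $\varepsilon_m\to0$ such that, for all $n\ge m\ge1$,*

$$\Big|\sum_{i=m}^{n-1}a_i\eta(i)\Big|\le\varepsilon_m(t_n-t_m+2c_2).$$

**Proof:** Put $\varepsilon_m:=\sup_{j\ge m}j^{-1}|\sum_{i<j}\eta(i)|$. Then $|\sum_{m\le i<j}\eta(i)|\le\varepsilon_m(j-m+2m)$. The weights $(a_i)_{m\le i<n}$ are a nonnegative combination of indicators of intervals $[m,j)$, with coefficients summing to $a_m$. Combine the bounds accordingly and use $ma_m\le c_2$. □

**A proof of Theorem 3.2**

Fix an integer $R$, and work on the event $\mathcal B_R:=\{\sup_n|\Lambda(n)|\le R\}$. Consider the finitely many lattice points $y$ with $\max_k|y_k|\le R+1$. By (A1), there is a finite set $S'$ that contains $X(0)$ and is invariant under all the controls of their tangent walks. On $\mathcal B_R$, the state stays in $S'$.

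Let $D_b^*$ be the maximum of $D_b^y+2c_0$ over these points, and put

$$r_b(i):=b^{-1}D_b^*\circ\theta^i+2h\,1[a_{i+b}\ne a_i].$$

For all $i$ beyond a deterministic index that depends on $b$,

$$|\Lambda(i+b)-\Phi_{t_{i+b}-t_i}\Lambda(i)|\le b\,a_i\,r_b(i).$$

When $a_{i+b}=a_i$, this follows from (5.3)–(5.4) at the lattice point nearest to $\Lambda(i)$. Otherwise it follows from the speed bound $h$. Lemma 6.1 now gives, for large $m$ and all $n\ge m$,

$$|\Lambda(n)-\Phi_{t_n-t_m}\Lambda(m)|\le4hba_m+\sum_{i=m}^{n-1}a_ir_b(i). \tag{6.1}$$

(i) By (A3) and the ergodic theorem, the Cesàro means of $r_b$ converge a.s. to $\delta_b:=E[D_b^*]/b$. By (6.1) and Lemma 6.2, the upper limit of the maximum in (i) is at most $T\delta_b$. Theorem 5.1 gives $\delta_b\to0$. Taking the union over $R$ proves (i).

(ii) We use the standard invariance argument [2]. Let $K$ be the compact set of limit points of $\{\Lambda(n)\}$. Since $a_n\to0$ and $t_n\to\infty$, part (i) shows that $\Phi_t$ maps $K$ into $K$ and that every point of $K$ has a preimage in $K$. Thus $\Phi_tK=K$ for all $t$. Lemma 5.2 applies and gives $K\subset\mathcal E$, which is the first limit.

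For $\varepsilon n\le m\le n$ we have $t_n-t_m\le c_2/\varepsilon$. The second limit therefore follows from (i) and the bound $|\Phi_ty-y|\le2\operatorname{dist}(y,\mathcal E)$. Finally, summation by parts gives

$$\Big|\sum_{\varepsilon n\le i<n}H(i)\Big|=\Big|\sum_{\varepsilon n\le i<n}\frac{\Lambda(i+1)-\Lambda(i)}{a_i}\Big|\le\frac1{a_n}\max_{\varepsilon n\le m\le n}|\Lambda(n)-\Lambda(m)|=o(n).$$

As $H$ is bounded and $\varepsilon$ is arbitrary, the third limit follows.

(iii) Fix $\varepsilon>0$, and choose $R$ with $P[\mathcal B_R]>1-\varepsilon$. There are constants $c,C>0$ with $c/n\le a_i\le C/n$ for $n/2\le i\le n$. Take $\tau$ from (5.5), put $\delta:=c/(8C\tau)$, and choose $b$ with $\delta_b<\delta$.

By (A3), the frequency of the indices with $a_{i+b}\ne a_i$ in an interval tends to zero uniformly as its length grows. Combine this with stationarity and the ergodic theorem for $\theta^{-1}$. We obtain an integer $s_0\ge2hb/\delta$ such that, for each $n$, with probability at least $1-\varepsilon$,

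$$\sum_{i=n-2s}^{n-1}r_b(i)\le2\delta s\qquad\text{for all }s_0\le s\le n/4. \tag{6.2}$$

Call an integer $s$ *good* if $n|\Lambda(n-s)-y^*|\le cs/(2\tau)$. By (ii), $\Lambda(n)\to y^*$ a.s. Hence for large $n$, with probability at least $1-\varepsilon$, every $s\in[n/4,n/2]$ is good and (5.5) applies to every $\Lambda(i)$ with $i\ge n/2$. Work on the intersection of this event with $\mathcal B_R$ and (6.2).

Suppose that $s_0\le s\le n/4$ and that $2s$ is good. Then

$$t_{n-s}-t_{n-2s}\ge cs/n\ge\tau|\Lambda(n-2s)-y^*|,$$

so the orbit of $\Lambda(n-2s)$ reaches $y^*$ within this time. By (6.1) and (6.2),

$$n|\Lambda(n-s)-y^*|\le C(4hb+2\delta s)\le4C\delta s=cs/(2\tau).$$

Thus $s$ is good. For large $n$ the interval $[n/4,n/2]$ contains a number $2^js_0$, and so $s_0$ is good. Consequently $n|\Lambda(n)-y^*|\le cs_0/(2\tau)+Chs_0$ with probability at least $1-3\varepsilon$. □

## 7. Proofs of the flow control results

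**Lemma 7.1** *The network satisfies (A1), and it satisfies (A2) with the $\ell^1$ distances. Its semiflow $\Phi$ preserves the componentwise order.*

**Proof:** A station receives customers only from nodes of higher level. A common upper bound on the thresholds and the initial queue sizes is therefore never exceeded, which gives (A1).

In a tangent walk, put $w=(x,z)$. Each node $j$ other than the sink has one coordinate, with unit vector $e_j$, and its level is a nondecreasing function of that coordinate. Set $e_j=0$ for the sink. For a link $(i,A)$, let $j(w)$ be the first node of lowest level in the list formed by $i$ followed by $A$. Apart from the translation by $V(n)$, the map (2.2) is

$$w\longmapsto w-e_i+e_{j(w)}.$$

Compare $w$ with $w'=w+e_m$. If $j(w')=j(w)$, the images differ by $e_m$. Otherwise $j(w)=m$, and the images differ by $e_{j(w')}$. Joining two states by unit steps shows that the map is nonexpansive and order-preserving (compare [6]). Order preservation passes to each $\Psi^y$, and then to $\Phi$ by (5.4) and subdivision of segments. □

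**Lemma 7.2** *Under (A3) and (4.2), $P[\mathcal B]=1$.*

**Proof:** Since $\Lambda_k$ decreases only when $\Lambda_k\ge1$, it is bounded below. We consider only slots with $a_n\le1$, and $K$ denotes constants that depend only on the size of the network.

For an integer $D$ to be chosen, let $\varphi(0)=0$ and $\varphi'(s)=\min(s^+/D,1)$. Put

$$W(n):=\sum_k\varphi(\Lambda_k(n))+a_n\sum_j\varphi(X_j(n)).$$

Let $p_i(n)\in[0,1]$ be the value of $\varphi'$ at the level of node $i$. The function $\varphi'$ is nondecreasing and $1/D$-Lipschitz, and $a_{n+1}\le a_n$. Therefore

$$W(n+1)-W(n)\le a_n\big(G(p(n),\xi(n))+K/D\big),$$

where

$$G(p,\xi):=\sum_kV_kp_k-\sum_{(i,A)}1[\zeta=(i,A)]\,\Big(p_i-\min_{j\in A}p_j\Big)^+ .$$

Let $\bar G(p):=E[G(p,\xi(0))]$. This is the integral over $s\in(0,1)$ of the left side minus the right side of (4.2), taken at $I=\{i:p_i>s\}$. Hence $\bar G(p)\le-\varepsilon\max_ip_i$, where $\varepsilon>0$ is the least slack in (4.2).

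The difference $G(p(l),\xi(l))-\bar G(p(l))$ is a finite sum of terms $c(l)\eta(l)$. In each term, $\eta(l)$ is a centered function of $\xi(l)$, both factors are bounded by 1, and $|c(l+1)-c(l)|\le2/D$. Put

$$\bar\eta(l):=\frac1b\sum_{r=0}^{b-1}\eta(l+r),\qquad \psi(l):=\frac1b\sum_{0\le r'<r<b}\eta(l+r').$$

Then $\eta(l)=\bar\eta(l)+\psi(l)-\psi(l+1)$ and $|\psi|\le b$. Summation by parts gives

$$\sum_{l=m}^{n-1}a_lc(l)\eta(l)\le\sum_{l=m}^{n-1}a_l|\bar\eta(l)|+3ba_m+\frac{2b}D(t_n-t_m).$$

By the ergodic theorem, $E|\bar\eta(0)|\to0$ as $b\to\infty$. Choose $b$ large, then $D$ large, and apply Lemma 6.2 to each sequence $|\bar\eta(l)|-E|\bar\eta(0)|$. Almost surely there is then an $m_0$ such that, for $n\ge m\ge m_0$,

$$W(n)-W(m)\le1+\varepsilon\sum_{l=m}^{n-1}a_l\Big(\frac12-\max_ip_i(l)\Big). \tag{7.1}$$

Let $W_0$ be $\varphi(D)$ times the number of nodes. When $W(l)>W_0$, some level is at least $D$, so $\max_ip_i(l)=1$. By (7.1), after time $m_0$ the sequence $W$ gains at most 1 during any excursion above $W_0$. Its upward jumps are bounded. Hence $W$ is bounded, and so is $\Lambda$. □

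**A proof of Theorem 4.1**

Lemmas 7.1 and 7.2, together with Theorems 3.2 and 3.3, give everything except the last assertion.

Let $u$ meet the targets, and put $y=u+(\frac12,\dots,\frac12)$. The tangent walk at $y$ uses the fixed thresholds $u$, so $v(y)\le0$. Thus $\Phi_sy\le y$ for small $s$, and by order preservation for all $s$. By Lemma 5.2 this orbit ends at $L^*$. Since $L^*$ is a lattice point, $L^*\le u$. □

**A proof of Theorem 4.2**

Let $N_x(n)$ count the slots $l<n$ with $X(l)\ge x$. Let $G_{k,x}(n)$ count the admissions of class $k$ in those slots, so that $G_{k,0}$ counts all admissions of class $k$.

By the strong law for bounded martingale differences, the number of class $k$ arrivals that find fewer than $x$ customers is $\lambda_k(n-N_x(n))+o(n)$. Hence

$$G_{k,x}(n)\ge\big(G_{k,0}(n)-\lambda_k(n-N_x(n))\big)^+-o(n). \tag{7.2}$$

Counting the upward and downward steps of $(X-x)^+$ gives, in the same way,

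$$\sum_kG_{k,x}(n)=\mu N_{x+1}(n)+(X(n)-x)^++o(n). \tag{7.3}$$

Consider a feasible policy, and suppose that $N_x(n)\ge\nu_xn-o(n)$, as is true for $x=0$. By (7.2)–(7.3), $N_{x+1}(m)\ge\nu_{x+1}m-o(m)$ along the times $m$ with $X(m)\le x$. For general $n$, let $m$ be the last such time up to $n$, or $0$ if there is none. Since $\nu_{x+1}\le1$ by (4.3)–(4.4),

$$N_{x+1}(n)\ge N_{x+1}(m)+n-m-1\ge\nu_{x+1}n-o(n).$$

The lower bound follows by induction.

Under (4.1), Theorem 4.1 shows that $X$ is bounded and that $G_{k,0}(n)/n\to\gamma_k$. Fix $\varepsilon\in(0,1)$. By Theorem 3.2(ii), for large $n$ the threshold $L_k$ takes at most two consecutive values during $[\varepsilon n,n]$. So either $L_k\ge x$ throughout this interval, or $L_k\le x$ throughout.

In the first case, every class $k$ arrival in the interval that finds fewer than $x$ customers is admitted. In the second, none that finds $x$ or more is admitted. Either way, (7.2) is an equality up to $\varepsilon n+o(n)$. Since $\varepsilon$ is arbitrary, (7.3) and induction give $N_x(n)/n\to\nu_x$.

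For the last assertion, write $c(X)=c(0)+\sum_{x\ge1}(c(x)-c(x-1))1[X\ge x]$. Use Fatou's lemma for a feasible policy, and the boundedness of $X$ for (4.1). □

## 8. A proof of Theorem 5.1

Fix $x_0\in S'$. Let $Z^m_n(x,z)$ be the position at time $n$ of the walk started from $(x,z)$ at time $m$. Let $M$ be the common kernel of the forms $\ell_i$. By rationality, the lattice $M\cap\mathbb Z^d$ spans $M$. The walk commutes with translations by this lattice.

We argue by induction on $p$. The induction hypothesis determines the motion away from $M$, and the main point is to determine the motion from $M$. When $p=0$, we have $M=\mathbb R^d$ and Step 1 is void.

**Step 1: Localization.** For $q\notin M$, define the *walk localized at $q$* by freezing, at its value at $q$, the sign of every form that does not vanish at $q$. This walk involves fewer forms. Its transitions agree with the original ones on the open cone

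$$O_q:=\{z:\ \ell_i(z)\ell_i(q)>0\text{ whenever }\ell_i(q)\ne0\}.$$

It depends on $q$ only through $\sigma(q)$, so there are finitely many localized walks.

Each of them satisfies (5.1). To see this, choose $q'\in\mathbb Z^d$ with $\sigma(q')=\sigma(q)$. Over a fixed horizon and for large integers $j$, the localized walk from $z$ is the original walk from $z+jq'$, translated by $-jq'$.

The induction hypothesis provides a semiflow $\Psi^q$ and errors $D^q_N$. Being the scaling limit of the localized walk, $\Psi^q$ commutes with translations by $M$. Lemma 6.1 gives

$$D^q_N\circ\theta^m\le\kappa\Big(4hb+\frac1b\sum_{i=m}^{m+N-1}D^q_b\circ\theta^i\Big).$$

Apply the ergodic theorem and then let $b\to\infty$. Almost surely, for every $q\notin M$ and every $R$,

$$\max_{m\le RN}D_N^q\circ\theta^m=o(N). \tag{8.1}$$

Call a continuous path $y(\cdot)$ in $\mathbb R^d\setminus M$ *regular* if, at each time $t$ other than its right endpoint, $y(t+s)=\Psi^{y(t)}_sy(t)$ for all small $s\ge0$. This notion is deterministic. It is preserved by translations by $M$, and by the scalings $y(\cdot)\mapsto y(c\,\cdot)/c$ for $c>0$.

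**Step 2: Limit flows.** Fix a sample point at which (8.1) holds, and put

$$\Gamma^N_{s,t}z:=N^{-1}Z^{\lfloor Ns\rfloor}_{\lfloor Nt\rfloor}(x_0,\lfloor Nz\rfloor),\qquad0\le s\le t .$$

By (5.1) and the bound on the increments, these maps are uniformly Lipschitz in $(s,t,z)$, up to an error $O(1/N)$. By the Arzelà–Ascoli argument, every subsequence has a locally uniformly convergent subsequence. Call any such limit $\Gamma$ a *limit flow*.

A limit flow is $\kappa$-Lipschitz in $z$ and $h$-Lipschitz in $t$, and it commutes with translations by $M$. Resetting the first component of the walk to $x_0$ changes later positions by at most $C$. Hence $\Gamma_{t,u}\Gamma_{s,t}=\Gamma_{s,u}$.

A walk started from $\lfloor Nq\rfloor$ stays in $O_q$ for a time proportional to $N$. Thus (8.1) gives $\Gamma_{s,s+t}q=\Psi^q_tq$ for $q\notin M$, every $s$, and small $t$. Two facts follow.

**(F1):** Any piece of a trajectory of a limit flow that avoids $M$ is regular.

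**(F2):** If $y(\cdot)$ is regular on $[r,r+t]$, then $\Gamma_{s,s+t}\,y(r)=y(r+t)$ for every limit flow and every $s$.

For (F2), note that agreement of the two paths on an initial interval extends to its closure by continuity. It then extends further to the right by the local formula.

**Step 3: The motion from $M$.** We claim that there is a deterministic vector $w$ such that, almost surely, every limit flow satisfies

$$\Gamma_{s,s+t}z=z+tw,\qquad z\in M,\quad s,t\ge0. \tag{8.2}$$

By translation, it suffices to take $z=0$. There are two cases, and which one occurs does not depend on the sample point.

*Case 1: Some regular path $y(\cdot)$ on an interval $(0,T]$ has $y(0+)\in M$.* Translate it so that $y(0+)=0$. Apply (F2) to $y(c\,\cdot)/c$ and let $r\downarrow0$. This gives

$$\Gamma_{s,s+t}0=y(ct)/c\qquad\text{whenever }0<ct<T .$$

The left side does not depend on $c$. Hence $y(r)/r$ is a constant $w$ on $(0,T)$, and (8.2) follows.

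*Case 2: There is no such path.* Then no trajectory of a limit flow leaves $M$. Otherwise (F1) would produce such a path, starting at the last visit to $M$ before a time spent outside it. Consequently $\operatorname{dist}(Z_N(x_0,0),M)=o(N)$ a.s.

Let $A_b$ be a measurably chosen point of $M\cap\mathbb Z^d$ nearest to $Z_b(x_0,0)$, and let $R_b\le hb$ be the distance between them. By bounded convergence, $E[R_b]/b\to0$. Put

$$P_j:=\sum_{i<j}A_b\circ\theta^{ib}\in M\cap\mathbb Z^d .$$

By translation invariance, the walk started from $(x_0,P_j)$ at time $jb$ is within $R_b\circ\theta^{jb}$ of $P_{j+1}$ at time $(j+1)b$. For $j<J$, (5.1) therefore gives

$$\big|Z^{jb}_{Jb}(x_0,P_j)-Z^{(j+1)b}_{Jb}(x_0,P_{j+1})\big|\le\kappa R_b\circ\theta^{jb}+C .$$

Summing over $j$, we obtain

$$|Z_{Jb}(x_0,0)-P_J|\le\sum_{j<J}\big(\kappa R_b\circ\theta^{jb}+C\big). \tag{8.3}$$

Apply Birkhoff's theorem to $\theta^b$, which need not be ergodic. Both $P_J/J$ and the right side of (8.3) divided by $J$ converge a.s. The diameter of the set of limit points of $Z_n(x_0,0)/n$ thus has expectation at most $2(\kappa E[R_b]+C)/b$. Letting $b\to\infty$ shows that $Z_n(x_0,0)/n$ converges a.s.

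The limit is $\theta$-invariant, because $|Z^0_n(x_0,0)-Z^1_n(x_0,0)|\le\kappa h+C$. It is therefore a constant $w\in M$. Hence $\Gamma_{0,t}0=tw$, and so $\Gamma_{s,s+t}(sw)=(s+t)w$. Translation by $-sw$ gives (8.2).

**Step 4: Conclusion.** Take two trajectories of limit flows with the same initial point. The sample points, subsequences and starting times may differ. By (F1)–(F2) they agree until they reach $M$, and by (8.2) they agree afterwards. Thus, almost surely, every limit flow is $\Gamma_{s,s+t}=\Psi_t$ for a single deterministic semiflow $\Psi$, and the whole sequence $\Gamma^N$ converges locally uniformly.

The bounds (5.2) are inherited from Step 2. For integers $c\ge1$ we have $\Gamma^N_{0,ct}(cz)=c\,\Gamma^{cN}_{0,t}z$. This gives homogeneity for integer $c$, hence for rational $c$, and by continuity for all $c>0$.

It remains to make the convergence uniform in $z$. The cones $O_q$ are open and $M$-invariant, and they cover $\mathbb R^d\setminus M$. By compactness of the unit sphere of $\mathbb R^d/M$, there is an $\varepsilon>0$ such that each ball $B(z,\varepsilon\operatorname{dist}(z,M))$ with $z\notin M$ lies in some $O_q$.

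If $\operatorname{dist}(z,M)>hN/\varepsilon$, the walk from $z$ therefore coincides with a localized walk up to time $N$. The same holds from $jz$ up to time $jN$. Letting $j\to\infty$ gives $\Psi_tz=\Psi^q_tz$ for $t\le N$. These initial points contribute at most $\max_qD^q_N=o(N)$ to $D_N$.

Every other $z$ can be translated by $M\cap\mathbb Z^d$ into a ball of radius $O(N)$ about the origin. There the locally uniform convergence applies, and changing the initial state $x$ costs at most $C$. Hence $D_N/N\to0$ a.s. Since $D_N\le2hN$, the convergence also holds in $L^1$. □

## 9. Some remarks

The mean field cannot be computed from frozen controls. Take one station and two classes. Let the events repeat the cycle $1,2,\mathsf s,1,\mathsf s$ with a uniformly random phase, where a numeral is an arrival and $\mathsf s$ is a service. Replace the Bernoulli target of class 1 by one with $V_1=1$ once per cycle; Lemma 7.1 still applies.

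With $L_2=1$, the admissions per cycle are $(0,1)$ when $L_1=0$ and $(2,0)$ when $L_1=1$. At $y=(1,3/2)$, the convex combination that balances class 1 gives class 2 half an admission per cycle. The tangent walk gives class 2 no admissions if $V_1=1$ in the fifth slot of the cycle, and one per cycle if $V_1=1$ in the third.

Assumption (A2) cannot simply be dropped. Let $S$ be a single point and $H=(\xi,1[L_1\ge0])$, where the inputs are independent fair signs. In the tangent walk at the origin, $Z_2(n)/n$ has the arcsine limit law, so no deterministic mean field exists.

Theorem 5.1 also applies outside Stochastic Approximation. In a matching queue with fixed priorities, an arrival removes an item from the first compatible class with a positive count, or else joins its own queue. An extra item alters a decision only by being matched itself, after which the two states again differ by one item. The map is thus $\ell^1$-nonexpansive on $\mathbb Z^d$. A deterministic fluid limit follows for every finite graph, every initial state and every stationary ergodic arrival sequence. In [19], such limits are identified for Poisson arrivals and particular initial states.

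Several questions remain. Feedback on the queue size violates (A2), since a difference between two queues accumulates in the iterate for as long as it persists. Integer increments and rarely changing gains are used to obtain (5.3), and we do not know how far they can be relaxed. Finally, optimality over all feasible policies is proved only for one station with i.i.d. events. For general networks, the comparison in Theorem 4.1 is with fixed thresholds.
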